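# Limits of triplet consensus and additive species tree criteria on unrooted gene trees

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** STELAR estimates a rooted species tree by maximizing triplet agreement with rooted gene trees, and is statistically consistent under the multi-species coalescent. For unrooted gene trees, its authors proposed choosing the gene tree roots that maximize the agreement. We ask how much of the consistency guarantee can survive on unrooted input.

**Results:** We assume binary species trees and true gene tree topologies with one lineage per species. The proposed extension can be positively misleading. For every ε > 0, there are arbitrarily large species trees, with branch lengths bounded below in terms of ε alone, on which it gets at least a fraction 1/2 − ε of the triplets and 1/7 − ε of the unrooted quartets wrong in the limit of many genes. We also study all criteria that sum a fixed score over the gene trees, calling one consistent if the true rooted tree becomes its unique maximizer. For every n ≥ 5 taxa, no such criterion that decomposes over subtree-bipartitions, as STELAR's dynamic program requires, is consistent on all species trees. We construct a decomposable criterion that is consistent unless a child of the root has exactly two taxa. Without decomposability, a consistent criterion exists for every n ≥ 6, but none exists for n = 5.

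**Conclusions:** Two-taxon outgroups are the only obstacle to rooting with fixed subtree-bipartition weights. Five taxa identify the root, but an additive score needs six.

**Keywords:** multi-species coalescent; triplet consensus; rooting; statistical consistency

## Background

Under the multi-species coalescent (MSC) model, gene trees can differ from the species tree through incomplete lineage sorting. Many summary methods give a candidate species tree a score against each gene tree and maximize the total. STELAR [1] counts shared triplets and needs rooted input. ASTRAL [2] counts shared quartets and accepts unrooted input, but returns no root. Both are statistically consistent, and both use dynamic programming (DP) over a constrained set of trees.

Islam et al. [1] close their paper by proposing an unrooted version of their constrained triplet consensus (CTC) problem, in which every gene tree is rooted so as to agree best with the candidate. They leave its analysis open. The proposal follows an earlier treatment of deep coalescence [3]. Minimizing deep coalescence is inconsistent with rooted [4] as well as unrooted [5] gene trees, so that case does not tell us whether optimizing the roots can spoil a consistent criterion.

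The input does contain the necessary information. Allman, Degnan and Rhodes [6] proved that the distribution of unrooted gene trees determines the rooted species tree on five or more taxa, though not on four. They later studied what split probabilities alone reveal about the root [7]. QR-STAR [8] builds on the five-taxon theory to root a given unrooted species tree consistently. It uses a nonlinear function of pooled quintet frequencies and a threshold that depends on the number of genes. To our knowledge, it has remained unknown whether a sum of per-gene scores can recover the rooted tree.

We settle this question for every number of taxa, both for the scores that STELAR's DP can optimize (Theorems 4 and 6) and for arbitrary scores (Theorem 9). We also show that the proposed unrooted CTC problem can lose a constant fraction of the unrooted topology (Theorem 12).

## Methods

### Definitions and notation

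All trees are binary, with leaves labelled by a set 𝒳 of n ≥ 5 taxa or a subset of it. We use T and S for rooted topologies, $\bar T$ for the unrooted version of T, and g for an unrooted gene tree. We call S a *rerooting* of T if $\bar S=\bar T$. Restriction to Y ⊆ 𝒳 is written T|Y.

An internal node whose children have leaf sets A and B defines the *subtree-bipartition* A|B. Its *outside* is C = 𝒳 ∖ (A ∪ B). The set of subtree-bipartitions of T is SBP(T). A *cherry* is a pair of leaves with a common neighbour. A tree of the form (τ,(d,e)), with d and e leaves, has a *root cherry*.

An unrooted five-leaf tree has two cherries and a *middle* leaf. We write [ab,cd] for the indicator that its cherries are ab and cd.

A species tree σ is a topology T with positive, finite internal branch lengths in coalescent units. An *extended* species tree may also have lengths 0 and ∞. Two extended trees are *equivalent* if contracting their zero-length branches makes them equal, in which case they have the same gene tree distribution. We use three standard facts (see [6]).

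- **(F1)** Gene tree probabilities are polynomials in the quantities $e^{-t}$, where t ranges over the branch lengths. This also holds conditionally on the gene subtrees formed below given nodes. The restriction g|Y follows the MSC on σ|Y.
- **(F2)** On four taxa, each of the two incorrect quartets has probability $e^{-t}/3$, where t is the internal edge length of the unrooted species tree. In particular, the quartet is uniform if three of its lineages start in the same population.
- **(F3)** Suppose four lineages enter a branch just below the root and a fifth joins them at the root. Given no coalescence on that branch, the 15 unrooted trees are equally likely. Given at least one, each tree with the fifth lineage in the middle has probability 1/9, and every other tree has probability 1/18.

For the last assertion, the first pair to coalesce is uniform among six, and the remaining quartet is uniform by (F2).

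### Problem definition

An *additive criterion* is a real function s(g,S), which may depend on n but not on the number of genes. It defines the following problem.

- **Input:** unrooted gene trees g₁, …, g_k on 𝒳.
- **Output:** a rooted tree S maximizing $\sum_i s(g_i,S)$.

The unrooted CTC problem of [1] uses

$$U(g,S)=\max_{G\text{ a rooting of }g}\#\{\text{triplets shared by }G\text{ and }S\}.$$

A criterion is *decomposable* if $s(g,S)=\sum_{x\in SBP(S)}w(g,x)$ for some function w. This is the form of objective that STELAR's DP maximizes. For example, rooting each gene tree by any fixed function of its topology and then running STELAR gives a decomposable criterion.

The number Q(g,S) of shared quartets is also decomposable [2]. At each node, count the quartets of g of the forms aa′|bc, bb′|ac and cc′|ab, with letters drawn from the corresponding parts A, B and C. Then halve the total.

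Let the gene trees be independent samples from the MSC on σ. We call s *consistent at σ* if the topology T of σ is the unique maximizer with probability tending to one as k → ∞. We call s *consistent* if this holds at every σ. Consistency at σ is equivalent to

$$\mathbb E_\sigma[s(g,T)-s(g,S)]>0\quad\text{for all }S\ne T. \tag{1}$$

Sufficiency is the law of large numbers. If the expectation is at most zero for some S, then either the difference is constant or the central limit theorem applies. In both cases T beats S with limiting probability at most 1/2.

### Design of a decomposable rooting score

We first define a weight ω on five taxa. It depends on a gene tree and on a partition into three nonempty parts, one of which is designated as the outside. The construction uses linear invariants and inequalities of the kind found in [6].

*Parts {a,b,c}, {d}, {e}.* If the outside is {a,b,c}, put ω = 0. If it is {e}, put

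$$\omega=6\sum\big([ab,cd]-[ab,ce]\big),$$

where the sum is over the three choices of the element playing the role of c. The outside {d} is treated symmetrically.

*Parts P = {a,b}, P′ = {d,e}, {c}.* Put

$$\mu=\tfrac12([ad,be]+[ae,bd]),\qquad \nu(P)=\tfrac14([ac,bd]+[ac,be]+[bc,ad]+[bc,ae]),$$

and define ν(P′) by exchanging the roles of P and P′. Let β(P) = 9(μ − ν(P′)) and β(P′) = 9(μ − ν(P)). The weight ω is the sum of β over those of the two pairs that are not the outside.

For a node v of a five-taxon extended species tree, let $q_v$ be the probability that no coalescence occurs below v. If a child v of the root has four taxa and its branch has length t, put $F(\sigma)=q_v(1-e^{-6t})$. Otherwise put F(σ) = 0. Equivalent trees have the same value of F.

**Lemma 1** *Let v be a non-root internal node of a five-taxon extended species tree. Let A|B be its subtree-bipartition, C its outside, and t the length of the branch above it. Then 𝔼ω = F(σ) if |C| = 1, and 𝔼ω = 0 otherwise. Designating A or B as the outside instead lowers 𝔼ω by*

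- *at least $\frac12q_v(1-e^{-6t})$, if |C| = 1;*
- *at least $\frac32q_v\,\zeta\,e^{-t}(1-e^{-2t})$, if |C| = 2;*
- *exactly 0, if |C| = 3.*

*Here $\zeta=e^{-z}$ if C is a cherry of the rooted species tree with branch length z, and ζ = 1 otherwise.*

*Proof* There are four cases.

*Case 1: A = {a,b,c}, B = {d}, C = {e}.* Given a coalescence below v, the indicators [ab,cd] and [ab,ce] have equal expectation: either both vanish, or both have expectation 1/3 by (F2). By (F3), their difference therefore has expectation F/18. The outsides C, B and A give F, −F and 0, respectively.

*Case 2: A = P, B = P′, C = {c}.* A coalescence below v creates the cherry ab or de, and then all the indicators vanish. By (F3), 𝔼β(P) = 𝔼β(P′) = F/2. The true outside gives F and the others give F/2.

*Case 3: A = P, B = {c}, C = P′.* If a and b coalesce below v, all the indicators vanish. Condition on the opposite event, which makes a, b and c exchangeable. The six trees occurring in μ and ν(P′) form one orbit under permutations of these three taxa. Hence 𝔼β(P) = 0, and either wrong outside has expected weight 𝔼β(P′) = 9𝔼(μ − ν(P)).

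Now consider the number of coalescences on the branch above v.

- With two, μ = ν(P) = 0.
- With one, μ = 0, and each tree in ν(P) has probability (1/3)(ζ/3) by (F2). This event has probability $\frac32e^{-t}(1-e^{-2t})$.
- With none, 𝔼μ ≤ 𝔼ν(P). Indeed, if P′ is a cherry of the species tree, then either d and e coalesce below the root and both terms vanish, or the gene tree is uniform. Otherwise (F3) applies with d or e as the fifth lineage, and the trees in μ have the smallest probability.

This gives the stated bound.

*Case 4: A = {d}, B = {e}.* The taxa d and e are exchangeable, so all three expectations are zero. □

For general n, let w(g,A|B) be the sum of ω over all five-sets Y meeting A, B and C. Each term is evaluated on g|Y, with outside C ∩ Y. Put

$$R(g,S)=\sum_{x\in SBP(S)}w(g,x).$$

The non-root internal nodes of S|Y correspond to the nodes of S whose three parts all meet Y. Therefore $R(g,S)=\sum_{|Y|=5}R(g|Y,S|Y)$, and Lemma 1 gives

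$$\mathbb E_\sigma R(g,T)=\sum_{|Y|=5}F(\sigma|Y). \tag{2}$$

For a rerooting S of T, define $\Delta(\sigma,S)=\mathbb E_\sigma[R(g,T)-R(g,S)]$.

**Lemma 2** *We have Δ(σ,S) ≥ 0 for all extended σ. If the branch lengths are positive and finite and S ≠ T, equality is possible only when T = (τ,(d,e)) and S = ((τ,d),e) for some taxa d and e.*

*Proof* Each internal vertex of $\bar T$ defines the same three parts in T and S, and only the designated outside can differ. Thus Δ is a sum of the nonnegative losses in Lemma 1.

Let v be the child of the root of T below which the root of S lies. The outside changes at v. If v has at least four taxa, take four of them that meet both its children, and add one outside taxon. If v has three taxa, add two outside taxa. In either case the resulting five-set has positive loss. If v has two taxa, we are in the stated exception. □

The next lemma lets the quartet score handle all competitors other than rerootings.

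**Lemma 3** *Let φ be a criterion with the following properties on extended species trees.*

1. *The value $\mathbb E_\sigma\varphi(g,T)$, where T is the topology of σ, is the same for equivalent trees.*
2. *We have $\mathbb E_\sigma[\varphi(g,T)-\varphi(g,S)]\ge0$ for every rerooting S of T.*

*If M > 2n³ max|φ|, then s = MQ + φ satisfies the inequality in (1) for every species tree and every S with $\bar S\ne\bar T$.*

*Proof* Call a branch of T *bad* if its split is absent from $\bar S$. Let δ > 0 be the largest value of $1-e^{-t}$ on a bad branch. Since $\bar S$ is binary, it contradicts a quartet separated by that branch. By (F2), this quartet contributes at least δ to $\mathbb E_\sigma[Q(g,T)-Q(g,S)]$, and no quartet contributes a negative amount.

Obtain σ′ by giving every bad branch length zero. The leaf set below each remaining branch is one side of a split of $\bar S$. Root $\bar S$ on the edge corresponding to a maximal such set, and call the result T′. All these sets are then clades of T′, so σ′ is equivalent to an extended tree with topology T′. The two hypotheses give $\mathbb E_{\sigma'}[\varphi(g,T)-\varphi(g,S)]\ge0$.

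The gene trees under σ and σ′ can be coupled to agree unless a coalescence occurs on a bad branch. This has probability at most $n\binom n2\delta$. Thus $\mathbb E_\sigma[\varphi(g,T)-\varphi(g,S)]\ge-2n^3\delta\max|\varphi|$, which the quartet term outweighs. □

**Theorem 4** *There is an absolute constant M such that, for every n ≥ 5, the decomposable criterion*

$$s^*=M(n-4)Q+R$$

*is consistent at every species tree without a root cherry. If T = (τ,(d,e)), then with probability tending to one every maximizer is T, ((τ,d),e) or ((τ,e),d).*

*Proof* By (2) and Lemma 2, Lemma 3 applies to R on five taxa. Take M from that case, and note that s* is the sum of MQ + R over all five-sets. Every five-set weakly favours T in expectation. If $\bar S\ne\bar T$, some five-set favours T strictly. If S is a rerooting of T, the expected difference is Δ(σ,S), and Lemma 2 applies. □

### Running time analysis

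**Theorem 5** *Given a set ℬ of subtree-bipartitions, the total s\*-score can be maximized over trees with SBP(S) ⊆ ℬ in O(nk|ℬ|) arithmetic operations. If ℬ consists of the subtree-bipartitions of all rootings of the input trees, this is O(n²k²), and the conclusions of Theorem 4 still hold.*

*Proof* Fix A|B and g. Root g arbitrarily and colour its leaves by A, B and C. At each node of g, count the leaf subsets below it that induce each coloured rooted shape with at most five leaves. There are constantly many shapes, and these counts follow from those of the children in constant time. The weight of A|B is a linear combination of the counts at the root, so it costs O(n) per gene tree.

Let W(A|B) be the total weight over all genes. The recurrence of [1] is

$$V(Z)=\max\{V(A)+V(B)+W(A|B): A|B\in\mathcal B,\ A\cup B=Z\},$$

with V = 0 on singletons and an empty maximum equal to −∞. It examines each member of ℬ once.

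All rootings of one gene tree together supply O(n) subtree-bipartitions. With probability tending to one some gene tree equals $\bar T$, and then T is feasible. □

## Results

### A lower bound for subtree-bipartition weights

No choice of weights extends Theorem 4 to all species trees.

**Theorem 6** *For every n ≥ 5, every decomposable criterion is inconsistent at some species tree of the form (τ,(d,e)) or ((τ,d),e). For n = 5, this holds for every additive criterion.*

*Proof* Fix d and e, and suppose that s is consistent at all such trees. For a rooted topology τ on the other taxa, put

$$D_\tau(g)=s\big(g,(\tau,(d,e))\big)-s\big(g,((\tau,d),e)\big).$$

Let λ assign lengths to the internal branches of τ and to the branch above it. Let $P_\lambda$ be the gene tree distribution when τ, d and e all meet at the root. It is a limit of distributions from each of the two topologies, so (1) gives

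$$\mathbb E_{P_\lambda}D_\tau=0\quad\text{for all }\lambda. \tag{3}$$

Give the cherry in (τ,(d,e)) a branch of length z > 0. The distribution becomes $e^{-z}P_\lambda+(1-e^{-z})P'_\lambda$, where $P'_\lambda$ is conditional on d and e coalescing on that branch. By (1) and (3),

$$\mathbb E_{P'_\lambda}D_\tau>0. \tag{4}$$

Suppose s is decomposable. The weights of the nodes within τ cancel, so $D_\tau=D$ does not depend on τ. As all lengths in λ tend to infinity, $P_\lambda$ concentrates on the unrooted version of (τ,(d,e)). By (3), D vanishes on that tree. As τ varies, these are all the trees with cherry de. But $P'_\lambda$ is supported on such trees, which contradicts (4).

Now let n = 5 and let s be arbitrary. Treating de as one lineage, (F2) shows that $P'_\lambda$ does not depend on the length of the branch above τ. As this length tends to infinity, $P_\lambda$ and $P'_\lambda$ have the same limit. Hence (3) implies $\mathbb E_{P'_\lambda}D_\tau=0$, again contradicting (4). □

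### Six taxa suffice for an additive criterion

We now break the tie in Lemma 2 with a statistic that depends on τ. Let n = 6 and S = ((τ,d),e). Label the leaf set A of τ so that τ is (((a₁,a₂),a₃),a₄) or ((a₁,a₂),(a₃,a₄)).

In a gene tree g, list the sizes of the subtrees hanging from the path between d and e, in order from d to e. Define θ(g) as follows.

| Sizes | (1,1,1,1) | (2,1,1) | (1,2,1) | (1,1,2) | all others |
|---|---|---|---|---|---|
| θ | 35/8 | 15/4 | 5/4 | −5 | 0 |

With Y = A ∪ {e}, put

$$\kappa(g)=15\,[a_1a_4,a_3e](g|Y)-\tfrac56R(g|Y,S|Y),\qquad \gamma_S=\theta-\kappa.$$

**Lemma 7** *We have $\mathbb E\gamma_S=0$ on every extended species tree with topology S. On the topology T₀ = (τ,(d,e)) we have $\mathbb E\gamma_S\le0$, strictly if the branch lengths are positive and finite.*

*Proof* Both topologies restrict to (τ,e) on Y. Let p be the probability that no two lineages of A coalesce before they meet e. The tree [a₁a₄,a₃e] is impossible after a coalescence below the root of τ. By (F3) its probability is F(σ|Y)/18 + p/15. Hence (2) gives 𝔼κ = p on both topologies.

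We show that 𝔼θ = p on S, by conditioning on the lineages from A that meet d. If there are at most two, the path has at most two subtrees, and θ = 0. If there are three, their sizes are 2, 1 and 1, and θ is nonzero only if they are exactly the subtrees on the path. Their order is then uniform, and 15/4 + 5/4 − 5 = 0.

If there are four, these lineages and d are exchangeable. Root g at e and condition on the unlabelled shape formed by the other five leaves. Averaging over the five positions of d gives the following table.

| Shape | 𝔼θ | Pr(e is the middle leaf of g restricted to Y) |
|---|---|---|
| ((((·,·),·),·),·) | (2/5)(35/8) + (1/5)(15/4) = 5/2 | 0 |
| (((·,·),(·,·)),·) | (4/5)(5/4) = 1 | 1/5 |
| (((·,·),·),(·,·)) | (2/5)(−5) = −2 | 3/5 |

In every row, 𝔼θ equals 5/2 minus 15/2 times the last column. By (F3), that column averages to $\frac13-\frac2{15}e^{-6t}$, where t is the length of the branch above (τ,d). The conditional expectation of θ is therefore $e^{-6t}$. This is the conditional probability that the four lineages reach e without coalescing with one another, so 𝔼θ = p.

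On T₀, let z be the length of the branch above the cherry. If d and e coalesce on it, then θ = 0. Otherwise the distribution is that of S with t = 0. Thus $\mathbb E\gamma_S=-(1-e^{-z})p$. □

We must also control $\gamma_S$ at the other root positions. The bound has to be uniform, because Δ can approach zero as branches become very short or very long.

**Lemma 8** *There is a constant K such that $\mathbb E_\sigma\gamma_S\le K\Delta(\sigma,S)$ for every extended σ whose topology T is a rerooting of S.*

*Proof* We use induction on the number of vertices between the two roots. Lemmas 2 and 7 cover T = S and T = T₀. In any other case, let u and v be the children of the root of T, with e below v. Since de is a cherry of $\bar T$, the node v has at least three taxa.

*A reduction.* Suppose v has exactly three taxa. Then de is a cherry of T, with branch length z, say. Both $\mathbb E\gamma_S$ and Δ are affine in $e^{-z}$, so it suffices to treat z = ∞ and z = 0. If z = ∞, then θ = 0. Moreover, T|Y has no leaf adjacent to its root, so (2) and Lemma 2 give 𝔼R(g|Y,S|Y) ≤ 0. Hence 𝔼κ ≥ 0 and $\mathbb E\gamma_S\le0$. We may therefore assume z = 0 in this case.

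*Moving the root.* Let $t_u$ and $t_v$ be the lengths of the two root branches, with $t_u$ arbitrary if u is a leaf. Put $x=e^{-t_u}$ and $y=e^{-t_v}$. Obtain σ′ by replacing these lengths with $t_u+t_v$ and 0.

Condition on the lineages entering the two branches, whose law is the same under σ and σ′. Let their numbers be i at u and j ≥ 2 at v. These numbers are independent. The reduction excludes j = 2 with i ≥ 3, so three cases remain.

- If i + j ≤ 4, the two conditional gene tree distributions agree by (F2).
- If j ≥ 4, the difference between the conditional probabilities of any gene tree is a polynomial in x and y that vanishes at y = 1. It is therefore O(1 − y).
- If j = 3 and i ∈ {2,3}, this polynomial also vanishes at x = 0 and at y = 0. At those values, both species trees have an infinite root branch. An edge of the gene tree then separates the two groups of lineages, and by (F2) the groups are resolved uniformly and independently. The difference is therefore O(xy(1 − y)).

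There are finitely many polynomials involved. The total variation distance between the two gene tree distributions is thus

$$O\big(\Pr(j\ge4)(1-y)+\Pr(j=3)\Pr(i\ge2)\,xy(1-y)\big). \tag{5}$$

The outside at v differs between T and S. If j ≥ 4, some four taxa meeting both children of v have no coalescence among them below v. Summing the first bound of Lemma 1 over all four-sets meeting both children, each with one taxon below u added, gives

$$\Delta(\sigma,S)\ge\tfrac12\Pr(j\ge4)(1-y^6).$$

In the same way, summing the second bound over triples meeting both children of v and pairs below u gives

$$\Delta(\sigma,S)\ge\tfrac32\Pr(j\ge3)\Pr(i\ge2)\,xy(1-y^2).$$

So (5) is O(Δ(σ,S)). It follows that $\mathbb E_\sigma\gamma_S=\mathbb E_{\sigma'}\gamma_S+O(\Delta(\sigma,S))$ and that Δ(σ′,S) = O(Δ(σ,S)).

Finally, σ′ is equivalent to an extended tree rooted one edge closer to e. By (2), passing to that tree does not change Δ. The induction hypothesis completes the proof. □

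**Theorem 9** *For n ≥ 5, a consistent additive criterion for the rooted species tree exists if and only if n ≥ 6.*

*Proof* Theorem 6 excludes n = 5. For n = 6, set $\gamma_S=0$ when S is not of the form ((τ,d),e). Take K ≥ 0 to work for all S, and put

$$\varphi(g,S)=(K+1)R(g,S)+\gamma_S(g).$$

By Lemma 7, $\mathbb E_\sigma\gamma_T=0$ on every extended tree with topology T. Hence (2) gives the first hypothesis of Lemma 3. For a rerooting S ≠ T, Lemma 8 gives

$$\mathbb E_\sigma[\varphi(g,T)-\varphi(g,S)]=(K+1)\Delta(\sigma,S)-\mathbb E_\sigma\gamma_S\ \ge\ \Delta(\sigma,S)\ \ge\ 0.$$

For positive, finite lengths the left side is strictly positive: either Δ > 0, or Lemmas 2 and 7 give $\mathbb E_\sigma\gamma_S<0$. Adding a multiple of Q does not affect comparisons between rerootings. Lemma 3 therefore yields a consistent criterion s₆.

For n > 6, use $\sum_{|Y|=6}s_6(g|Y,S|Y)$. Distinct rooted trees differ on some six-set, so (1) holds. □

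On three or four taxa the root is not identifiable [6], so no method is consistent there.

### The unrooted CTC problem is positively misleading

As in [4, 9], we exploit a preference for certain shapes near a star tree. Here the preference comes from maximizing over gene tree roots, which rewards candidates whose scores fluctuate more.

Let m ≤ n be powers of two, with m large, and let T be the complete balanced tree on n taxa. Call its m clades of size n/m *blocks*. Define an extended tree σ₀ with length ∞ directly above each block, length 0 on all higher branches, and length 1 within the blocks. Under σ₀, every block is a clade of the gene tree, and the blocks are joined by Kingman's coalescent [10]. All implied constants in this subsection are absolute.

For distinct taxa x, y, z, let $t_S(x;y,z)$ indicate that S displays the triplet x|yz, whose *outgroup* is x. Set $t_S=1/3$ if the arguments are not distinct. Let $p_S(x)$ be the average of $t_S(x;y,z)$ over y, z ∈ 𝒳. Let $\eta_i$ be the average of $p_S-1/3$ over block i. Then $\sum_i\eta_i=0$, and we put

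$$\operatorname{sd}(S)=\Big(\frac1m\sum_i\eta_i^2\Big)^{1/2}.$$

We use the following special case of a theorem of Chatterjee [11, Theorem 1.2]. Let X be a uniformly permuted vector of m numbers in [−1,1] with mean zero and mean square $r^2$. Let ξ be a standard Gaussian vector, with coordinate average $\bar\xi$. If the second and third partial derivatives of a smooth Lipschitz function Φ are bounded by L₂ and L₃, then

$$\big|\mathbb E\Phi(X)-\mathbb E\Phi\big(r(\xi-\bar\xi\mathbf 1)\big)\big|\le9.5L_2\sqrt m+13L_3m. \tag{6}$$

**Lemma 10** *There is a number $\Gamma_m=\Omega(m^{-1/2})$, depending only on m, such that every S satisfies*

$$\binom n3^{-1}\mathbb E_{\sigma_0}U(g,S)=\frac13+\Gamma_m\operatorname{sd}(S)+O(m^{-2/3}\log m).$$

*Proof* Let $\bar t(i;j,l)$ be the average of $t_S$ over blocks i, j and l. Following Hoeffding [12], write

$$\bar t(i;j,l)=\tfrac13+\eta_i-\tfrac12\eta_j-\tfrac12\eta_l+\rho(i;j,l).$$

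The function $\bar t$ is symmetric in j and l, and its three cyclic values sum to one. Hence ρ is bounded and averages to zero over any two of its arguments.

Represent the gene tree on the blocks as a Kingman tree h, relabelled by an independent uniform permutation π. Only an O(1/m) fraction of triples have two taxa in one block. Therefore

$$\binom n3^{-1}U(g,S)=\max_H\binom m3^{-1}\sum_{i|jl\in H}\bar t(\pi i;\pi j,\pi l)+O(1/m), \tag{7}$$

where H ranges over the 2m − 3 rerootings of h.

*The remainder.* Group the triples by their median vertex in the unrooted version of h. Consider a vertex whose parts have sizes a, b and c, where a and b belong to its children in h. The contribution of ρ at this vertex is one of three sums N, according to which part contains the root of H. Each sum has abc terms.

The product of two terms has expectation O(m⁻²) if they share no index, O(m⁻¹) if they share one, and O(1) otherwise. To see this, first replace π by independent uniform labels. The expectation is then zero whenever the terms share at most one index. Conditioning the labels to be distinct changes it by O(1/m). For disjoint terms, the expectation stays zero when any one pair of labels is forced to be equal, so inclusion–exclusion improves the bound to O(m⁻²).

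Counting pairs of terms gives 𝔼N² = O(abcm), so 𝔼|N| = O(m(a + b)). When ℓ Kingman lineages remain, the next pair to merge contains 2m/ℓ leaves on average. Thus the sum of a + b over all vertices has expectation O(m log m). Deleting ρ therefore changes the expectation of (7) by O(m⁻¹ log m).

*The linear part.* Let $o_H(i)$ count the triplets of H with outgroup i, and put

$$w_H(i)=m^{-2}\Big(o_H(i)-\frac1m\binom m3\Big).$$

These numbers lie in [−1,1] and sum to zero. With $X_i=\eta_{\pi i}$, the η terms in (7) contribute $c_m\langle X,w_H\rangle$, where $c_m=\frac32m^2/\binom m3=\Theta(1/m)$.

Condition on h and apply (6) to

$$\Phi(x)=m^{1/3}\log\sum_H\exp\big(m^{-1/3}\langle x,w_H\rangle\big).$$

This function is within $m^{1/3}\log(2m)$ of $\max_H\langle x,w_H\rangle$. Its second and third partial derivatives are $O(m^{-1/3})$ and $O(m^{-2/3})$. The asserted expansion follows, with

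$$\Gamma_m=c_m\,\mathbb E\max_H\langle\xi,w_H\rangle.$$

*The size of $\Gamma_m$.* When three Kingman lineages remain, their sizes, listed in random order, form a uniform composition of m [10]. With probability tending to 1/4, all three are at least m/6. On this event, consider the vertex of the unrooted tree at which they meet, and let H and H′ be rooted on two of its edges. Then $o_H$ and $o_{H'}$ differ by at least m²/36 on at least m/6 leaves. The expected maximum of these two Gaussian forms is

$$\|w_H-w_{H'}\|_2/\sqrt{2\pi}=\Omega(\sqrt m).$$

For every other h the expected maximum is nonnegative. Hence $\Gamma_m=\Omega(m^{-1/2})$. □

Let b₄(S) be the fraction of four-sets on which S has root split 2 + 2. Let b₅(S) be the fraction of five-sets on which it has root split 2 + 3. A rooted tree with b₄ = 0 is a *caterpillar*.

**Lemma 11** *For every S,*

$$\operatorname{sd}(S)^2\le\tfrac4{45}-\tfrac2{15}b_5(S)+O(1/n),\qquad b_4(S)^2=O\big(b_5(S)+1/n\big).$$

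*Proof* Up to O(1/n), the mean of $p_S^2$ is the probability that, for five random distinct taxa, x is the outgroup of both {x,y,z} and {x,y′,z′}. A given five-set admits 30 choices of x and the two pairs.

If its root split is 1 + 4, then x must be the single leaf, and six choices succeed. If its split is 2 + 3, then x must be the leaf in no cherry and the pairs must be the cherries, so two succeed. Since $p_S$ has mean 1/3, its variance is

$$\tfrac15-\tfrac2{15}b_5(S)-\tfrac19+O(1/n).$$

Averaging within blocks cannot increase variance, which proves the first claim.

For the second, let a and b be the fractions of taxa below the two children of a node. Summing over nodes, we have

$$b_4=6\sum a^2b^2+O(1/n),\qquad b_5=10\sum a^2b^2(a+b)+O(1/n),\qquad \sum ab\le\tfrac12.$$

By Cauchy–Schwarz, $(\sum a^2b^2)^2\le(\sum ab)(\sum a^3b^3)\le\sum a^2b^2(a+b)$. □

**Theorem 12** *For every ε > 0 there is an m with the following property. For every power of two n ≥ m, there is an n-taxon species tree, with all internal branch lengths at least m⁻⁴, on which the following holds with probability tending to one as k → ∞. Every optimal solution of the unrooted CTC problem contradicts at least a fraction 1/2 − ε of the species tree's triplets and at least a fraction 1/7 − ε of its unrooted quartets.*

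*Proof* Obtain σ from σ₀ by replacing the lengths 0 with m⁻⁴ and the lengths ∞ with m⁴. Any number of lineages coalesce completely in expected time less than 2. By Markov's inequality, some block fails to coalesce on its own branch with probability at most 2m⁻³. If none fails, a coalescence on a short branch has probability at most $m\binom m2m^{-4}$. The gene tree distributions of σ and σ₀ are thus within O(1/m) in total variation, and Lemma 10 holds for σ as well.

With probability tending to one, every optimal solution maximizes $\mathbb E_\sigma U(g,\cdot)$. Let S be any such maximizer.

A caterpillar listing the blocks consecutively has $\eta_i=(i/m)^2-1/3+O(1/m)$, and hence sd² = 4/45 + O(1/m). Comparing S with this tree in Lemma 10 gives

$$\operatorname{sd}(S)^2\ge\tfrac4{45}-O(m^{-1/6}\log m).$$

By Lemma 11, b₄(S) = o(1). Here and below, o(1) refers to m → ∞, uniformly in n ≥ m. So S induces a caterpillar on all but an o(1) fraction of the four-sets and of the six-sets. Fix a depth J, with the root of T at depth zero.

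*Triplets.* Take a node A|B of T at depth at most J, and draw a, a′ ∈ A and b, b′ ∈ B uniformly. With probability 1 − o(1), these taxa are distinct and induce a caterpillar in S. Such a caterpillar contradicts at least two of the four triplets of ((a,a′),(b,b′)). Since |A| = |B|, at least a fraction 1/2 − o(1) of the triplets whose most recent common ancestor is this node are contradicted. Deeper nodes account for at most a fraction $4^{-J}$ of all triplets.

*Quartets.* A node of T at depth j, with 1 ≤ j ≤ J, has parts A, B and C of relative sizes x, x and 1 − 2x, where $x=2^{-j-1}$. Draw two taxa from each part. If S displays all of aa′|bc, bb′|ac and cc′|ab, then its unrooted restriction to these six taxa has three cherries. This is impossible for a caterpillar. Hence the error rates of these three types of quartet sum to at least 1 − o(1).

Each type contains at least $(1-o(1))n^4x^3(1-2x)/2$ quartets. Each quartet of T occurs in this way at two nodes. The contradicted fraction is therefore at least

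$$6\sum_{j=1}^J2^j\,2^{-3j-3}(1-2^{-j})-o(1)=\frac34\sum_{j=1}^J(4^{-j}-8^{-j})-o(1).$$

As J → ∞, the main term tends to (3/4)(1/3 − 1/7) = 1/7. Choose J large and then m large. □

Every gene tree has positive probability under σ. The search space of Theorem 5 therefore eventually contains every rooted tree, and Theorem 12 also applies to that constrained version.

## Discussion and Conclusions

The consistency of STELAR does not survive optimization over gene tree roots. On the trees of Theorem 12, this optimization drives the estimate towards a caterpillar and corrupts the unrooted topology, which ASTRAL would recover from the same distribution.

STELAR's dynamic program is more adaptable than its objective. With the weights of Theorem 4 it recovers the rooted tree unless there is a two-taxon outgroup, and even then the root is eventually at most one edge away. Theorem 6 shows that no fixed weights work on all species trees. Theorem 9 identifies the cause: additivity itself on five taxa, and decomposability on six or more.

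These lower bounds concern fixed per-gene scores. They do not cover methods that break ties with other statistics or that depend on k. For instance, one can borrow the idea of a sample-size threshold from QR-STAR [8] and add $k^{3/4}$ to the total s*-score of every tree with a root cherry. This bonus dominates the fluctuations of order √k in the tied comparisons of Lemma 2, and is negligible in all other comparisons. The resulting non-additive method is consistent for all n ≥ 5, with the running time of Theorem 5.

Our results are theoretical, and we have not optimized the constants. In particular, Theorem 12 does not identify the smallest number of taxa on which the unrooted CTC problem misestimates the unrooted topology. That number, and the accuracy of s* on finite samples of estimated gene trees, remain open.
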